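# Dynamic Fair k-Median: Constant Approximation in Subpolynomial Time for Fixed Dimension and Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-fair clustering asks that every cluster contain the protected classes in prescribed proportions. The known dynamic algorithm for fair $k$-median handles two classes with balance $1/t$, and pays an approximation ratio of $t^{O(1/\epsilon)}$ for update time $n^{\epsilon}$. We remove this trade-off and the restriction on the constraints. For points on a polynomial-size grid in fixed dimension, a fixed number of classes, and any fixed rational bounds on their proportions, we maintain an exactly fair $k$-median clustering with constant expected approximation ratio against an oblivious adversary. The amortized update time is $n^{o(1)}$ for every $k$, and the center of any point is returned in time $n^{o(1)}$. The ratio depends only on the dimension and the constraints, and it is $O(t^2)$ for balance $1/t$.

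## 1 Introduction

A clustering that ignores protected attributes can leave some groups badly underrepresented in some clusters. Chierichetti et al. (2017) therefore proposed to constrain the composition of each cluster. We study a general form of their model. Each point of a set $P\subset\mathbb R^d$ has one of $J$ colors, and $\operatorname{hist}(S)\in\mathbb Z^J$ counts the points of each color in $S$. A *fairness rule* is a finite set $A\subset\mathbb Z^J$, and $S$ is *fair* if
$$a\cdot \operatorname{hist}(S)\ge 0\qquad\text{for all }a\in A .$$
In *fair $k$-median* we choose at most $k$ centers from $P$ and assign every point to a center, so that each center receives a fair set. The goal is to minimize the total distance from the points to their centers.

The two-color $(r,b)$-balance condition is the rule $\{(b,-r),(-r,b)\}$. Rules also express exact proportions, bounds on pairwise ratios, and rational lower and upper bounds on the share of each group. Overlapping groups are handled by treating each membership pattern as a color.

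Fast algorithms are known for only a small part of this model. Backurs et al. (2019) gave a near-linear time algorithm for two colors with a logarithmic ratio. Anonymous (2026), the starting point of this work, gave the first efficient dynamic algorithm. For $(1,t)$-balance in the plane, it has ratio $t^{O(1/\epsilon)}$ and amortized update time $\tilde O(n^\epsilon)$, for fixed $t$ and $\epsilon$. Their static algorithm has the same trade-off.

This leaves two questions. Does a constant ratio require polynomial update time? Can exact fairness be maintained for $(r,b)$-balance with $r>1$, or for more than two colors?

**Our Contributions.** We answer both. Throughout, the dimension $d$ and the rule $A$ are fixed. The set $P$ starts empty, never has more than $n$ points, and lies in $\{0,\dots,\Delta-1\}^d$ with $\Delta\le n^{O(1)}$. Insertions and deletions are chosen by an oblivious adversary. We write
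$$T=2^{O\left((\log n)^{d/(d+1)}\log\log n\right)}=n^{o(1)} .$$
A *fair decomposition* is a partition of $P$ into any number of fair sets, each with a center. Its cost is the total distance from the points to their centers.

**Theorem 1.1 (Dynamic fair decomposition).** *There is a randomized data structure with amortized update time $T$ that, whenever $P$ is fair, represents a fair decomposition of $P$ into sets of size $O(1)$, with expected approximation ratio $O_{d,A}(1)$. The centers and color counts of the sets are stored explicitly. The set containing a given point is returned in time $T$.*

**Theorem 1.2 (Dynamic fair $k$-median).** *For every $k\ge1$ there is a randomized data structure with amortized update time $T$ that, whenever $P$ is fair, represents a fair $k$-median clustering with expected approximation ratio $O_{d,A}(1)$. It provides a pointer to the list of centers, and returns the center of a given point in time $T$.*

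For $(1,t)$-balance, both ratios are $O_d(t^2)$. Fairness holds with probability one, and all answers given between two updates describe the same solution. If $P$ is not fair then no solution exists, and the structures report this. Inserting and then querying all points gives a static result.

**Corollary 1.3.** *For fixed $d$ and $A$ and any $k$, a fair $k$-median clustering of a fair set of $n$ points on a polynomial-size grid can be computed in time $n^{1+o(1)}$, with expected approximation ratio $O_{d,A}(1)$.*

An explicit point-to-center table cannot be maintained this fast. Let $k=2$, and place two fair sets of $\Theta(n)$ points at two adjacent grid points. Inserting a constant-size fair set at distance $n^2$ then forces $\Omega(n)$ points to change center.

The results are asymptotic, and we report no experiments. For general rules the constant grows very quickly with $A$, and we have not optimized it.

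### 1.1 Technical Overview

**Static Framework.** We merge points into *bundles*, enforcing one inequality of the rule at a time. Each step takes the bundle type that violates the inequality most and attaches its bundles to bundles with a surplus. Capacities are rounded up. The step is therefore an ordinary transportation problem of cost $O(\mathrm{opt})$, and every new bundle has a strictly smaller violation. The process ends after a constant number of steps, as in Euclid's algorithm.

All bundles moved in one step have the same type. So the next step needs to know only *which destinations were selected*, and not which bundle went to which destination.

**Dynamic Implementation.** One update can change every edge of an optimal matching, but the set of selected destinations is stable. We maintain such a set on a quadtree, losing a factor $1+O(1/\log n)$ per level. In contrast, the analysis of Anonymous (2026) loses a constant factor per level.

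To make decisions this accurately, we describe a cell by its optimal cost as a convex function of the mass it exports. We tabulate this function only on a sparse set of levels, where a subpolynomial table suffices, and evaluate the other levels by linear programming. The final matching of points to bundles is never stored. A query reconstructs the part it needs from the tables.

### 1.2 Related Work

For general proportion bounds, Bera et al. (2019) and Bercea et al. (2019) obtain constant ratios in polynomial time with an additive fairness violation. Without violation, Dai et al. (2022) obtain $O(\log k)$ in time $n^{O(J)}$, and Böhm et al. (2020) obtain a constant for equal color classes. Pairwise ratio bounds are studied by Bandyapadhyay et al. (2024) and Vakilian (2026). These algorithms are static. Coreset and sliding-window methods (Huang et al., 2019; Cohen-Addad et al., 2025) depend polynomially on $k$. For dynamic Euclidean red-blue matching, which is the case $t=1$, Goranci et al. (2025) obtain ratio $O(1/\epsilon)$ with update time $O(n^\epsilon)$.

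Several of our tools have precedents.

- Eliminating the largest coefficient is modeled on the refinement argument for dimension groups of Effros et al. (1980).
- Our quadtree distance adapts that of Sharathkumar & Agarwal (2012), and tabulating boundary behavior goes back to Arora (1998).
- The stability of optimal server sets is familiar from online matching (Kalyanasundaram & Pruhs, 1993).
- Our choice of centers uses ideas of Mettu & Plaxton (2003), Jain & Vazirani (2001) and Goranci et al. (2018).

## 2 Preliminaries

The elements of $V=\{0,\dots,\Delta-1\}^d$ are *sites*. A site may hold several points. We write $|\cdot|$ for the $\ell_1$ norm of any vector and use it to measure distance, which changes Euclidean costs by a factor of at most $\sqrt d$.

A *measure* is a function $V\to\mathbb Z_{\ge0}$, and a *unit update* changes one value by one. The measure $P_j$ counts the points of color $j$. Let $\mathrm{opt}$ be the least cost of a fair decomposition of $P$ with centers in $V$. It is at most the optimal fair $k$-median cost, for every $k$. Allowing centers in $\mathbb R^d$ would lower it by a factor of at most two.

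For $x:V\to\mathbb R$ with sum zero, let $\|x\|$ be the least cost of transporting its positive part to its negative part. This is a norm. For $x$ with nonnegative sum, its *deficit* is
$$\delta(x)=\min\{\|x-x'\| : x'\ge0,\ \textstyle\sum_v x'(v)=\sum_v x(v)\}.$$
The function $\delta$ is positively homogeneous and subadditive. It vanishes on nonnegative functions and equals $\|x\|$ when $x$ has sum zero. In particular, $x\le \hat x$ implies $\delta(\hat x)\le\delta(x)$.

For measures with $|\mu|\le|\nu|$, the deficit $\delta(\nu-\mu)$ is the least cost of matching all units of $\mu$ to distinct units of $\nu$. Indeed, a transport from $\mu+x'$ to $\nu$ contains such a fractional matching. Conversely, such a matching extends at no cost when $x'$ is the unused part of $\nu$. Finally, the matching problem has an integral optimum.

**Definition 2.1 (Selection).** *A selection for measures $(\mu,\nu)$ is a measure $\sigma\le\nu$ with $|\sigma|=\min(|\mu|,|\nu|)$. A random selection is $C$-approximate if $\mathbb E\|\sigma-\mu\|\le C\,\delta(\nu-\mu)$ whenever $|\mu|\le|\nu|$.*

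## 3 Static Framework

This section reduces every fairness rule to selections. The argument is valid in any finite metric.

A *type* is a vector $h\in\mathbb Z^J_{\ge0}$, and it is fair if $a\cdot h\ge0$ for all $a\in A$. A *configuration* is a finite set of types with a measure $w_h$ for each. We think of $w_h(v)$ bundles with color counts $h$ as located at $v$. Put $y(v)=\sum_h w_h(v)\,h$, with coordinates $y_j(v)$. If $|y_j|=|P_j|$ for all $j$, the *error* of the configuration is
$$\mathrm{err}=\sum_j\|y_j-P_j\| .$$

**Algorithm Description.** Start with the unit vectors as types, with measures $P_1,\dots,P_J$. Process the vectors $a\in A$ in turn. While some type $h$ has $a\cdot h<0$, perform the following *merge step*.

1. Choose a type $h$ minimizing $a\cdot h$, and let $M=-a\cdot h$.
2. Give each type $g$ the capacity $\operatorname{cap}(g)=\max(0,\lceil a\cdot g/M\rceil)$. Let $\nu=\sum_g\operatorname{cap}(g)\,w_g$, and compute a selection $\sigma$ for $(w_h,\nu)$.
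3. Delete the type $h$ and its bundles. Add the types $g+sh$ for $1\le s\le\operatorname{cap}(g)$.
4. At each site $v$, distribute $\sigma(v)$ copies of $h$ among the bundles at $v$, filling them to capacity in a fixed order of types. A bundle of type $g$ that receives $s$ copies becomes a bundle of type $g+sh$.

Types are kept even when their measure is zero. Hence the sequence of steps depends only on $A$.

**Theorem 3.1.** *The algorithm stops after $O_A(1)$ steps, and all final types are fair. Suppose that $P$ is fair and that each selection is $C$-approximate conditionally on the earlier ones. Then at the end $|y_j|=|P_j|$ for all $j$, and $\mathbb E[\mathrm{err}]=O_{A,C}(\mathrm{opt})$. For $(1,t)$-balance, $\mathbb E[\mathrm{err}]\le(1+Ct)^2\,\mathrm{opt}$.*

*Proof.* If $\operatorname{cap}(g)>0$, then $M\operatorname{cap}(g)<a\cdot g+M$. So every new type satisfies $a\cdot(g+sh)>-M$. Each step therefore decreases either $M$ or, with $M$ unchanged, the number of types attaining $-M$. This proves termination. New types are sums of old ones, so the inequalities processed earlier remain valid.

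Now let $P$ be fair, and suppose that $|y_j|=|P_j|$ for all $j$ before a step. Every type $g\ne h$ has $a\cdot g\le M\operatorname{cap}(g)$. Hence, at every site,
$$a\cdot y\le M(\nu-w_h). \tag{1}$$
The left side sums to $a\cdot\operatorname{hist}(P)\ge0$. Thus $|w_h|\le|\nu|$, and $|\sigma|=|w_h|$. The step adds $(\sigma-w_h)h$ to $y$, so it preserves the color totals.

Let $y^*(v)$ be the color counts assigned to $v$ by an optimal fair decomposition. Then $a\cdot y^*\ge0$ everywhere, and $\sum_j\|y_j^*-P_j\|\le\mathrm{opt}$. By (1),
$$M\,\delta(\nu-w_h)\le\delta(a\cdot y)\le\delta(a\cdot y^*)+\|a\cdot(y-y^*)\|\le \max_j|a_j|\,(\mathrm{err}+\mathrm{opt}).$$
The error grows by at most $|h|\,\|\sigma-w_h\|$. So the step multiplies $\mathbb E[\mathrm{err}]+\mathrm{opt}$ by at most $1+C|h|\max_j|a_j|$. The initial error is zero, which gives the general bound.

For $(1,t)$-balance, the vector $(t,-1)$ needs one step, with $h=(0,1)$. It leaves the types $(1,s)$ for $0\le s\le t$. The vector $(-1,t)$ then needs one step, with $h=(1,0)$. Each of the two factors is at most $1+Ct$. ∎

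## 4 Dynamic Implementation

We use three data structures, constructed in Appendices B, C and D. Measures start at zero and have mass $n^{O(1)}$. In each lemma the updates are independent of the structure's own randomness, and the constant in the cost bound depends only on $d$.

**Lemma 4.1 (Implicit matching).** *There is a data structure that processes a unit update to measures $\mu,\nu$ in time $T$. Whenever $|\mu|=|\nu|$, it represents a perfect matching between their units of expected cost $O(\|\mu-\nu\|)$. Given a site and the number of a unit at that site, on either side, it returns the partner in time $T$.*

**Lemma 4.2 (Stable selection).** *Under unit updates to $\mu$ and $\nu$, one can explicitly maintain an $O(1)$-approximate selection for $(\mu,\nu)$. Each update takes amortized time $T$ and causes amortized $\operatorname{polylog} n$ unit updates to the selection.*

**Lemma 4.3 (Centers).** *In time $\operatorname{polylog} n$ per update, one can maintain a pointer to a set $S\subseteq P$ of at most $k$ points that is an $O(1)$-approximation, in expectation, for unconstrained $k$-median. A deterministic query returns an $O(1)$-approximate nearest point of $S$ to a given site in time $\operatorname{polylog} n$.*

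*Proof of Theorem 1.1.* Counters for $\operatorname{hist}(P)$ decide whether $P$ is fair. Maintain all the configurations of Section 3, using an independent copy of Lemma 4.2 for each merge step. The input of each copy depends only on $P$ and on earlier copies. The steps are well defined even when $P$ is not fair, and all masses are $O(n)$.

Consider item 4 of a merge step. The number of copies given to bundles of type $g$ at $v$ is
$$\min\Big(\operatorname{cap}(g)w_g(v),\ \max\big(0,\ \sigma(v)-\textstyle\sum_{g'\text{ before }g}\operatorname{cap}(g')w_{g'}(v)\big)\Big).$$
Division by $\operatorname{cap}(g)$ with remainder gives the new bundle counts. So a unit update to $\sigma$ or to some $w_g$ causes $O(1)$ unit updates in the next configuration. There are $O(1)$ steps, so each point update causes amortized $\operatorname{polylog} n$ unit updates in total. This factor is absorbed in $T$.

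For each color $j$, run an independent copy of Lemma 4.1 on $P_j$ and the final $y_j$. Number the units of $y_j(v)$ consecutively, bundle by bundle. When $P$ is fair, the matchings fill each bundle with input points having exactly its color counts. This is a fair decomposition into sets of size $O(1)$, each centered at the site of its bundle. Its expected cost is $O(\mathbb E[\mathrm{err}])$, which Theorem 3.1 bounds. One matching query finds the bundle of a point, and $O(1)$ further queries list its members. ∎

*Proof of Theorem 1.2.* Run Theorem 1.1 and Lemma 4.3 on $P$. Let $\phi(p)$ be the site of the bundle containing $p$, and assign $p$ to the approximate nearest center of $\phi(p)$. Every cluster is a union of bundles and is therefore fair. The point $p$ pays at most
$$|p-\phi(p)|+O(\operatorname{dist}(\phi(p),S))=O\big(|p-\phi(p)|+\operatorname{dist}(p,S)\big).$$
Sum over $p$. Both $\mathrm{opt}$ and the unconstrained $k$-median optimum are at most the fair $k$-median optimum, so the claimed ratio follows. ∎

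## A Cell Summaries

This appendix develops the tool used for both Lemma 4.1 and Lemma 4.2.

**The hierarchy.** Let $\kappa$ be the least power of two with $\kappa\ge\log_2(4n\Delta)$, and let $\gamma$ be the least power of two with $\gamma^{d+1}\ge\kappa$. Put $L_i=\kappa^{2i}$, and let $m$ be least with $L_m\ge2\Delta$. Then $1\le m\le\kappa$.

Translate $V$ by a uniformly random vector in $\{0,\dots,L_m/2-1\}^d$. The *cells* of level $i$ are the aligned half-open cubes of side $L_i$ in the root $[0,L_m)^d$. A level $i<m$ is a *checkpoint* if it is a multiple of $\lceil m/\gamma\rceil$. Set $\kappa_0=\kappa_m=1$, set $\kappa_i=\gamma$ at positive checkpoints, and set $\kappa_i=\kappa$ elsewhere. Divide each level-$i$ cell into *tiles* of side $\ell_i=L_i/\kappa_i$. Then
$$L_{i-1}\le \ell_i/\kappa,\qquad \sum_{i<m}1/\kappa_i\le3, \tag{2}$$
and every cell of level $i-1$ lies in a single tile of level $i$.

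Let $[p]_i$ be the lower corner of the level-$i$ tile containing $p$. Define
$$\tau_i=2d\ell_i,\qquad D_i(p,q)=\big|[p]_i-[q]_i\big|+2\tau_i .$$
For distinct integer points $p,q$ of the root, let $D(p,q)=D_i(p,q)$, where $i$ is the highest level at which they lie in different cells. Let $D(p,p)=0$.

**Lemma A.1.**
1. *$D(p,q)\ge|p-q|$, and $\mathbb E\,D(p,q)\le(1+15d)|p-q|$ for all sites $p,q$.*
2. *If $p,q$ share a cell of level $i+1$, then $D(p,q)\le D_i(p,q)$.*
3. *If $q,q'$ share a cell of level $i$, then $|D(p,q)-D(p,q')|\le6dL_i$ for every $p$.*

*Proof.* Rounding to tile corners changes a distance by at most $d\ell_i$. Hence
$$|p-q|+3d\ell_i\le D_i(p,q)\le|p-q|+5d\ell_i .$$
Level $i<m$ separates $p$ and $q$ with probability at most $|p-q|/L_i$. With (2), this gives item 1. Since $\ell_{i-1}\le\ell_i/2$, the same bounds show that $D_i$ increases with $i$, which gives item 2.

For item 3, if $p$ lies in the shared cell, then both values are in $[0,6dL_i]$. Otherwise $q$ and $q'$ have the same highest level of separation from $p$. If that level is $i$, the values differ by at most $dL_i$. If it is higher, then $q,q'$ share a tile of that level and the values are equal. ∎

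**Plans.** Call the units of $\mu$ *clients* and the units of $\nu$ *servers*. A *plan* in a level-$i$ cell $Q$ fractionally matches some of its clients to some of its servers, and *exports* all the others. A matched pair costs $D$ per unit. An exported client or server costs $\tau_i$ per unit.

The *profile* $x$ of a plan lists the exported client mass and the exported server mass of each tile of $Q$. The possible profiles form an explicit polytope $\Omega_Q$: each coordinate lies between zero and the corresponding tile mass, and the unexported client and server masses are equal. Let $F_Q(x)$ be the least cost of a plan with profile $x$. This function is convex, and $F_Q(x)\ge\tau_i|x|$.

At level 0 we have $F_Q(x)=\tau_0|x|$. For $i\ge1$,
$$F_Q(x)=\min\Big\{\sum_{Q'}F_{Q'}(x_{Q'})+\sum_{u,u'}|u-u'|\,z_{uu'}+(\tau_i-\tau_{i-1})|x|\Big\}. \tag{3}$$
Here $Q'$ ranges over the children of $Q$, and $x_{Q'}\in\Omega_{Q'}$. The indices $u,u'$ range over the children's tiles, identified with their corners. The variable $z_{uu'}\ge0$ matches exported clients of $u$ to exported servers of $u'$. The exports left unmatched must be nonnegative and must sum to $x$ within each tile of $Q$.

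To verify (3), note that restricting a plan to the children gives a solution of the right side with the same cost. Conversely, every such solution gives a plan of no greater cost, by Lemma A.1(2).

Expanded down to level 0, (3) is a minimum-cost flow problem with integer data. Flow climbs through the tiles containing a client, crosses an arc $z_{uu'}$, and descends to a server. A client and a server at the same site are also joined by a free arc. The exports of $Q$ are joined to a ground vertex. Every profile coordinate is the flow on one arc. Thus the problem keeps an integral optimum when any of these variables are feasibly fixed to integers.

**Lemma A.2.** *For a level-$i$ cell $Q$ and $x,x'\in\Omega_Q$, we have $|F_Q(x)-F_Q(x')|=O(L_i)\,|x-x'|$.*

*Proof.* Take an optimal plan for $x$. Unmatch pairs of total mass at most $|x-x'|$, until the profile $x''$ satisfies $x''\ge x'$. Then $|x''-x'|\le3|x-x'|$. The surplus $x''-x'$ has equal client and server mass, since both profiles lie in $\Omega_Q$. Match this surplus arbitrarily, at cost at most $6dL_i$ per unit. The export cost changes by at most $\tau_i|x-x'|$. ∎

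**Lemma A.3 (Summaries).** *Let $\eta\ge1/\operatorname{polylog} n$. In time $T$ per unit update, one can maintain convex functions $\tilde F_Q\ge0$, each given by a linear program that can be written down in time $T$, such that*
$$(1-\eta)F_Q-\eta\le\tilde F_Q\le F_Q\quad\text{on }\Omega_Q .$$

*Proof.* Empty cells need no storage, and at level 0 we take $\tilde F_Q=F_Q$. For a cell $Q$ of level $i\ge1$, expand (3) down to the highest checkpoint below $i$, and replace $F$ there by $\tilde F$. Call the resulting function $G_Q$. If $i$ is not a checkpoint, set $\tilde F_Q=G_Q$ and store only the tile masses.

If $i$ is a checkpoint, we also store a table. Put $\zeta=\eta/\gamma$, and let $\xi$ be $\eta$ divided by the total number of cells. Consider all slopes $f\in(\zeta\tau_i\mathbb Z)^{2\gamma^d}$ whose coordinates are at most $c_dL_i$ in absolute value, for a large enough constant $c_d$. For each $f$, compute
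$$\min_{x\in\Omega_Q}\big(G_Q(x)-f\cdot x\big)$$
and round it down to a multiple $\beta_f$ of $\xi$. Set $\tilde F_Q(x)=\max(0,\max_f(f\cdot x+\beta_f))$. By induction, $\tilde F_Q\le G_Q\le F_Q$.

For the lower bound, suppose that $G_Q\ge(1-\eta')F_Q-\xi'$, and fix $x_0\in\Omega_Q$. By Lemma A.2, $F_Q$ extends to a convex $O(L_i)$-Lipschitz function on the whole space. So it has an affine minorant $\Lambda$ that is tight at $x_0$ and has slope coordinates $O(L_i)$.

Round the slope of $(1-\eta')\Lambda-\xi'$ down to the grid, keeping the constant term. Profiles are nonnegative, so the result is still a minorant of $G_Q$. Its value at $x_0$ drops by at most $\zeta\tau_i|x_0|\le\zeta F_Q(x_0)$. The table entry with this slope is at least as large, up to $\xi$. Therefore
$$\tilde F_Q(x_0)\ge(1-\eta'-\zeta)F_Q(x_0)-\xi'-\xi .$$
All terms of (3) are nonnegative. So relative errors add over the at most $\gamma$ positive checkpoints, and additive errors add over cells. This proves the bound.

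A table has $O(\gamma/\zeta)^{2\gamma^d}\le T$ entries, each number having $O(\log n)$ bits. An expansion involves $\kappa^{O(\lceil m/\gamma\rceil)}\le T$ cells. After an update we recompute, bottom-up, the tables of the checkpoint cells containing the updated site. Linear programming takes polynomial time, and polynomial factors are absorbed in the exponent of $T$. ∎

A *local program* is obtained by expanding (3) through one or two levels below a cell, whose own profile is either free or fixed to a feasible integer vector. We allow $\operatorname{polylog} n$ extra arcs, with integer capacities and nonnegative integer costs. The variables are the flows outside the unexpanded cells and the profiles of those cells. The objective $\Phi$ uses the exact functions $F$ of those cells.

**Lemma A.4 (Integer decisions).** *Given the summaries, one can deterministically find in time $T$ an integer solution of a local program with $\Phi\le(1+1/\kappa)\min\Phi$, together with an estimate $\tilde\Phi\in[\Phi/2,\Phi]$.*

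*Proof.* Let $N=\operatorname{polylog} n$ bound the number of variables and the number of unexpanded cells. Use Lemma A.3 with $\eta=1/(4N^2\kappa)$. We fix the variables one at a time.

Let $\psi(s)$ be the optimum when the next variable equals $s$ and the later ones are free. Define $\tilde\psi$ in the same way, with $\tilde F$ in place of $F$. The two functions have the same domain. By flow integrality, this domain is an interval with integer endpoints, and $\psi$ has an integer minimizer.

For integer $s$, the value $\psi(s)$ is a nonnegative integer, and
$$\max\big(0,(1-\eta)\psi(s)-\eta N\big)\le\tilde\psi(s)\le\psi(s).$$
Hence $(1-2\eta N)\psi(s)\le\tilde\psi(s)\le\psi(s)$.

Since $\tilde\psi$ is convex, its best integer argument is the floor or the ceiling of a real minimizer. Fix the variable to that integer. The true optimum grows by a factor of at most $(1-2\eta N)^{-1}$. After all variables are fixed, the total factor is at most $(1-2\eta N^2)^{-1}\le1+1/\kappa$. The last value of $\tilde\psi$ serves as $\tilde\Phi$. ∎

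## B Implicit Matching

*Proof of Lemma 4.1.* Updates only maintain the summaries. When $|\mu|=|\nu|$, we define a matching from the top down. Give the root the profile zero. A cell that has received an integer profile applies Lemma A.4 to (3). This fixes its values $z_{uu'}$ and the profiles of its children.

We number the units so that these counts determine a matching. At a site, the unexported clients and servers are those with the lowest numbers, and they are matched in order. At a higher cell, split the exported clients of each child tile $u$ into consecutive runs of lengths $z_{uu'}$, followed by a remainder. Split the exported servers in the same way. Match the two runs belonging to $(u,u')$ in order. Concatenate the remainders in a fixed order to number the exports of the parent tile.

By induction on the level, the matching has $D$-cost at most
$$(1+1/\kappa)^mF_{\rm root}(0)\le3F_{\rm root}(0).$$
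The value $F_{\rm root}(0)$ is the least $D$-cost of a perfect matching. Lemma A.1(1) now gives the cost bound.

To answer a query, compute the decisions on the path from the root to the given site. Follow the unit upward until it is matched, and then follow its partner downward. This uses at most $2m$ applications of Lemma A.4. Every decision is a deterministic function of the current summaries, so all queries describe the same matching. ∎

## C Stable Selection

For a measure $\sigma\le\nu$, let $H_Q(\sigma)$ be the least cost of a plan in $Q$ with clients $\mu$ and servers $\sigma$. Put $H^*_Q=\min_{\sigma\le\nu}H_Q(\sigma)$.

If $Q$ has level $i$, a unit update changes each of these quantities by at most $\tau_i$. Indeed, one can export the new unit, or export the partner of the deleted unit.

The next lemma shows that a choice of servers that is good for all the children needs few changes to become equally good for the parent.

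**Lemma C.1 (Exchange).** *Let $Q$ have level $i\ge1$, and let $\alpha\ge1$. Suppose that $H_{Q'}(\sigma)\le\alpha H^*_{Q'}$ for every child $Q'$. Then some measure $\sigma'\le\nu$ satisfies*
$$H_Q(\sigma')\le\alpha H_Q^*\qquad\text{and}\qquad|\sigma'-\sigma|\le4\alpha H^*_Q/\tau_{i-1}.$$

*Proof.* Treat units as individual objects, and take an integral plan attaining $H_Q^*$. Let $X_{Q'}$ be its restriction to $Q'$, in which objects matched outside $Q'$ count as exported. Then
$$\sum_{Q'}H^*_{Q'}\le\sum_{Q'}\operatorname{cost}(X_{Q'})\le H_Q^* . \tag{4}$$
Let $Y_{Q'}$ be an integral plan attaining $H_{Q'}(\sigma)$.

The union of the two matchings splits the objects of $Q'$ into alternating paths and cycles, including single objects. Call a component *active* if one of the two plans exports an object in it. Let $Z_{Q'}$ follow $X_{Q'}$ on active components and $Y_{Q'}$ elsewhere, including in the choice of servers. Let $Z'_{Q'}$ do the opposite.

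Both are plans for some choice of servers, and their costs sum to $\operatorname{cost}(X_{Q'})+\operatorname{cost}(Y_{Q'})$. Since $\operatorname{cost}(Z'_{Q'})\ge H^*_{Q'}$, we get
$$\operatorname{cost}(Z_{Q'})\le\operatorname{cost}(X_{Q'})+(\alpha-1)H^*_{Q'} .$$
The plan $Z_{Q'}$ exports exactly the same objects as $X_{Q'}$. So we can substitute it for $X_{Q'}$ in every child. By (4), the resulting plan in $Q$ costs at most $\alpha H_Q^*$. Let $\sigma'$ be its servers inside $Q$, and let $\sigma'=\sigma$ outside $Q$.

A server matched in both plans belongs to both choices. So $\sigma'$ differs from $\sigma$ only at endpoints of active paths. The number of active paths is at most the number of exports in all the plans $X_{Q'}$ and $Y_{Q'}$. By (4), this is at most $(1+\alpha)H_Q^*/\tau_{i-1}$. ∎

**Layers.** We maintain measures $\sigma_0,\dots,\sigma_m\le\nu$, together with summaries for each pair $(\mu,\sigma_i)$. The invariant is
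$$H_Q(\sigma_i)\le\alpha_iH^*_Q\qquad\text{for every level-}i\text{ cell }Q. \tag{5}$$
We always set $\sigma_0=\min(\mu,\nu)$ at each site, so $\alpha_0=1$. For $i\ge1$, the measure $\sigma_i$ changes in only two ways. It drops by one when a server deletion would violate $\sigma_i\le\nu$, and it is replaced inside a level-$i$ cell when that cell is *rebuilt*. After each update, the levels are processed bottom-up.

**Rebuilding a cell.** Let $Q$ have level $i$, and write $\sigma=\sigma_{i-1}$. The *blocks* of $Q$ are its descendants of level $i'=\max(i-2,0)$. Put $L=L_{i'}$.

Expand (3) for $(\mu,\sigma)$ down to the blocks, leaving the profile of $Q$ free. In each block $G$, allow two further operations, each at cost $8dL$ per unit:

- *Dismiss* servers exported by $G$. They then disappear.
- *Hire* at most $\sum_{v\in G}(\nu(v)-\sigma(v))$ servers. They are placed at the corner of $G$ and added to its exports.

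Both operations are arcs to or from the ground vertex, so this is a local program. Solve it by Lemma A.4, and let $\Phi$ be the value of the solution.

Now set $\sigma_i=\sigma$ inside $Q$. In each block, add or remove arbitrary available servers, so that the block total changes by the number hired minus the number dismissed. These *corrections* number at most $\Phi/(8dL)$.

**Claim C.2.** *After the rebuild, $H_Q(\sigma_i)\le\Phi\le\beta_iH_Q^*$, where*
$$\beta_i=(1+1/\kappa)\big(1+O(L/\tau_{i-1})\big)\alpha_{i-1}.$$

*Proof.* Suppose the solution hires or dismisses $s$ servers in total. Complete it by optimal integral plans inside the blocks. This gives a plan in $Q$ whose servers are those of $\sigma$, minus the dismissed ones, plus the hired ones. A hired server has not yet paid $\tau_{i'}\le2dL$, so this plan costs at most $\Phi-8dLs+2dLs$.

Moving at most $s$ servers within their blocks turns this server measure into $\sigma_i$. Each move costs at most $6dL$, by Lemma A.1(3). This proves the first inequality.

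For the second, take $\sigma'$ from Lemma C.1 and an optimal integral plan for it. We turn this plan into a solution of the local program. Each server in $\sigma$ but not in $\sigma'$ is exported from its block and dismissed. Each server in $\sigma'$ but not in $\sigma$ is replaced by a hired server. If its client lies in the same block, that client is exported from the block and joined to the hired server by an arc $z_{uu'}$.

Each change costs $O(L)$. Hence $\min\Phi\le H_Q(\sigma')+O(L)\,|\sigma'-\sigma|$, and Lemmas C.1 and A.4 finish the proof. ∎

**Schedule.** After a rebuild, put $\hat H=\tilde\Phi/\beta_i$. By Claim C.2,
$$\hat H\le H^*_Q\le\Phi\le2\beta_i\hat H .$$
Rebuild $Q$ again after the next $q=1+\lfloor\hat H/(\kappa\tau_i)\rfloor$ input updates inside $Q$. We call this period an *epoch*. Initially every cell has $\hat H=0$.

*Proof of Lemma 4.2.*

**Invariant.** Before the next rebuild, $H_Q(\sigma_i)$ and $H^*_Q$ each change by at most $(q-1)\tau_i\le\hat H/\kappa$. So (5) holds with
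$$\alpha_i=\frac{\beta_i+1/\kappa}{1-1/\kappa}.$$
We have $L/\tau_{i-1}\le1$ for $i=1$, and $L/\tau_{i-1}\le1/\kappa$ for $i\ge2$ by (2). Thus $\alpha_1=O(1)$, and $\alpha_i\le(1+O(1/\kappa))\alpha_{i-1}$ for $i\ge2$. Since $m\le\kappa$, all $\alpha_i$ and $\beta_i$ are $O(1)$.

**Number of changes.** During an epoch of length $q$ we have $H^*_Q=O(\kappa\tau_iq)$. So the rebuilds at its two ends make $O(\kappa\tau_iq/L)=O(\kappa^5q)$ corrections. The rebuild that ends the epoch changes $\sigma_i$ by at most the sum of:

- the old and the new corrections;
- at most $q$ forced decrements;
- the changes to $\sigma_{i-1}$ inside $Q$ during the epoch.

Let $U_i$ be the total number of unit changes to $\sigma_i$ over $U$ input updates. Then $U_0\le U$ and $U_i\le U_{i-1}+O(\kappa^5U)$. Hence $U_i=O(\kappa^6U)$ for all $i$.

**Time.** For each cell and layer, keep lists of the sites where $\sigma_i>0$, where $\sigma_i<\nu$, and where $\sigma_i\ne\sigma_{i-1}$. Each change can then be found in polylogarithmic time and passed to the summaries in time $T$. An input update triggers at most $m$ local programs. So the amortized time is $T$.

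**Output.** The measure $\sigma_m$ may have the wrong mass. We output a measure $\sigma\le\nu$ of mass $\min(|\mu|,|\nu|)$ such that $\sigma-\sigma_m$ has no two entries of opposite sign. After an update, restore these conditions as follows.

1. Enforce $\sigma\le\nu$ at the updated site.
2. While $\sigma-\sigma_m$ has entries of both signs, move one entry of each sign a unit toward $\sigma_m$.
3. Correct the total mass by unit steps, preferring steps toward $\sigma_m$.

The smaller of the positive and negative parts of $\sigma-\sigma_m$ was zero before the update. So this takes $O(U_m+U)$ changes overall.

Suppose that $|\mu|\le|\nu|$. Take an optimal integral root plan for $\sigma_m$, and let it export $s$ objects. Then $s\tau_m\le H_{\rm root}(\sigma_m)$, and
$$|\sigma-\sigma_m|=\big||\mu|-|\sigma_m|\big|\le s .$$
Keep the pairs whose servers remain in $\sigma$, and match the at most $2s$ other clients arbitrarily. Since $\tau_m$ exceeds the diameter of $V$,
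$$\|\sigma-\mu\|\le3H_{\rm root}(\sigma_m)\le3\alpha_mH^*_{\rm root}.$$
Finally, a cheapest matching of $\mu$ into $\nu$ is a root plan without exports. So $\mathbb E\,H^*_{\rm root}\le(1+15d)\,\delta(\nu-\mu)$ by Lemma A.1(1). ∎

## D Maintaining the Centers

*Proof of Lemma 4.3.* In this appendix we use $\ell_\infty$ distances and unshifted dyadic cubes. A cube $Q$ has side $L_Q=2^i$ for some $i\in\mathbb Z$.

**Construction.** Let $\lambda$ range over the powers of two in $[1/32,4n\Delta]$. A cube is *$\lambda$-heavy* if $L_Q|P\cap Q|\ge\lambda$. Divide the cubes of each side into $16^d$ classes by their indices modulo 16. Order cubes first by increasing side and then by class.

Let $\mathcal B_\lambda$ consist of the $\lambda$-heavy cubes $Q$ that have no earlier $\lambda$-heavy cube within distance $8L_Q$. These cubes have sides between $\lambda/n$ and $\lambda$. Their $4L_Q$-neighborhoods $N(Q)$ are pairwise disjoint.

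From any $\lambda$-heavy cube $Q$, step repeatedly to an earlier $\lambda$-heavy cube within eight times the current side, breaking ties by a fixed rule. There are $O(1)$ steps for each side length. So the walk ends at a cube $\pi_\lambda(Q)\in\mathcal B_\lambda$ that has side at most $L_Q$ and lies within $O(L_Q)$ of $Q$.

Keep a family $\mathcal C_\lambda$ with
$$\pi_\lambda(\mathcal B_{2\lambda})\subseteq\mathcal C_\lambda\subseteq\mathcal B_\lambda$$
whose size is as close to $k$ as possible. Let $S_\lambda$ contain one uniformly random point of $P\cap Q$ for each $Q\in\mathcal C_\lambda$.

The family $\mathcal B_{1/32}$ has one cube for each occupied site. If its size is at most $k$, output $S_{1/32}$, which has cost zero. Otherwise output $S=S_\lambda$ for the largest $\lambda$ with $|\mathcal B_\lambda|>k$. For $\lambda\ge n\Delta$ the family has only one cube. So the chosen $\lambda$ satisfies $|\mathcal B_{2\lambda}|\le k$, and $|\mathcal C_\lambda|=k$.

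**Time.** Parents of heavy cubes are heavy, so a step of the walk needs to inspect only $O(1)$ cubes. An update at $p$ can affect the membership of $Q$ in $\mathcal B_\lambda$, or the value $\pi_\lambda(Q)$, only if $p$ is within $O(L_Q)$ of $Q$. For each $\lambda$, this concerns $O(\log n)$ cubes. So all the families change in polylogarithmically many places. A representative is redrawn whenever its cube changes or enters $\mathcal C_\lambda$.

Store each $S_\lambda$ by dyadic cubes. A query first checks its own site. It then finds the smallest side for which one of the $3^d$ surrounding cubes contains a center, and returns the first such center.

**Cost.** Let $O$ be an optimal set of at most $k$ centers. Write $c_p=\operatorname{dist}(p,O)$ and $\mathrm{OPT}=\sum_pc_p$. Let $r_p$ be the least side of a $2\lambda$-heavy cube containing $p$. Applying $\pi_{2\lambda}$ and then $\pi_\lambda$ to this cube shows that $\operatorname{dist}(p,S)=O(r_p)$. So the points with $c_p\ge r_p$ contribute $O(\mathrm{OPT})$.

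Partition the other points into sets $P_o$ according to their nearest center $o\in O$. By the triangle inequality, it remains to bound $\sum_o|P_o|\operatorname{dist}(o,S)$.

For nonempty $P_o$, let $R_o=\min_{p\in P_o}r_p$. Then $\operatorname{dist}(o,S)=O(R_o)$. The points of $P_o$ with $r_p=R$ lie in $O(1)$ cubes of side $R/2$, each containing fewer than $4\lambda/R$ points. Summing over $R$ gives
$$|P_o|=O(\lambda/R_o),\qquad |P_o|\operatorname{dist}(o,S)=O(\lambda). \tag{6}$$

Call $o$ *good* if it is the only point of $O$ in $N(Q)$ for some $Q\in\mathcal C_\lambda$. In that case $R_o\ge L_Q$, since otherwise a smaller $\lambda$-heavy cube would lie within $5L_Q$ of $Q$. So $|P_o|=O(|P\cap Q|)$ by (6). Moreover, every $p\in P\cap Q$ is within $5L_Q$ of $o$ and more than $4L_Q$ from all other points of $O$. Thus $\operatorname{dist}(p,o)\le\frac54c_p$. The random representative of $Q$ therefore gives
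$$|P_o|\;\mathbb E\operatorname{dist}(o,S)=O\Big(\sum_{p\in P\cap Q}c_p\Big).$$
The cubes are disjoint, so the good centers contribute $O(\mathrm{OPT})$.

It remains to count the other centers. Let $K=|\mathcal B_\lambda|>k$, and suppose that $e$ of the $K$ neighborhoods contain no point of $O$. The points in each such cube pay at least $\lambda$ in total, so $e\lambda\le\mathrm{OPT}$.

Since $|O|\le k$, at least $2(K-e)-k$ neighborhoods contain exactly one point of $O$. At most $K-k$ of them belong to cubes outside $\mathcal C_\lambda$. So at least $K-2e>k-2e$ centers are good, and at most $2e$ are not. By (6), these contribute $O(e\lambda)=O(\mathrm{OPT})$. ∎
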